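# Convergence of the directional proximal point method to critical points, with the sharp summability exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chung, Ho and Hwang proved that every limit point of their directional proximal point method (DPPM) is critical, assuming gradient-related directions, convexity of the objective $f$ along each step, and two further conditions on the run. For $C^1$ functions, we show that gradient-related directions and non-summable proximal parameters suffice. We then determine how fast the gradients vanish. Let $f$ be $C^r$, $r\ge2$, and let its Hessian have nullity at most $d\ge1$ at the critical limit points. We prove that, for arbitrary descent directions and parameters, the exponent $2$ in Zoutendijk's condition can be replaced by
$$q=\min\Big\{2,\ 1+\frac{d-1}{r-1}\Big\}.$$
With an angle condition and parameters bounded away from zero, only $o(\epsilon^{-q})$ iterates have gradient norm at least $\epsilon$. For every $C^\infty$ function with a bounded level set, the count is at most $\epsilon^{-1-o(1)}$. Neither convexity nor a Kurdyka–Łojasiewicz inequality is assumed. The exponent is optimal for every $r$ and $d$, even for steepest-descent directions and a constant parameter.

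## 1 Introduction

We consider the unconstrained minimization of $f\in\Gamma$. Here $\Gamma$ is the class of $C^1$ functions $f:\mathbb R^n\to\mathbb R$ for which $\Omega_0=\{x: f(x)\le f(x^0)\}$ is bounded. The DPPM of Chung, Ho and Hwang [1] selects a unit direction $p_k$ and a parameter $t_k>0$, and sets
$$x^{k+1}=x^k+w_kp_k,\qquad w_k=-t_k\,p_k^\top\nabla f(x^{k+1}).\tag{1}$$
The step-size $w_k$ comes from the scalar problem
$$\min_{w\ge0}\ f(x^k+wp_k)+\frac{w^2}{2t_k}.\tag{2}$$

The main theorem of [1] (Theorem 10) states that $f(x^k)$ converges and that every limit point of $\{x^k\}$ is critical. It requires *gradient-related* directions, meaning that $\limsup p_k^\top\nabla f(x^k)<0$ along every subsequence that converges to a non-critical point. It has three more hypotheses:

- Each step stays in a segment on which $f$ is convex, a condition called (DLC).
- For at least one step, this convexity is strict.
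- The step-size $w_k$ is eventually at least a fixed fraction of the distance at which the graph of $f$ first meets an Armijo line, a condition called (AS1).

Since the iterates are bounded, the conclusion on limit points says that $\nabla f(x^k)\to0$. It gives no rate. We weaken the hypotheses and put the conclusion in its sharp quantitative form.

- For $C^1$ functions, the three hypotheses can be replaced by $\sum_kt_k=\infty$, and no weaker condition on $\{t_k\}$ suffices. Theorem 6(ii) gives a dichotomy that contains the theorem of [1].
- Let $f$ be $C^r$, with Hessian nullity at most $d$ at the critical limit points; $d=n$ is always allowed. Our main result, Theorem 6(iii), is that every run satisfies
$$\sum_k\min\{t_k,1\}\cos^2\theta_k\,\|\nabla f(x^k)\|^{q}<\infty,\qquad q=q(r,d)=\min\Big\{2,\ 1+\frac{d-1}{r-1}\Big\},\tag{3}$$
where $\theta_k$ is the angle between $p_k$ and $-\nabla f(x^k)$.
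- Under standard conditions on $p_k$ and $t_k$, it follows that $\min_{j\le k}\|\nabla f(x^j)\|=o(k^{-1/q})$ (Corollary 8). If the nullity is at most one at some limit point, the whole sequence converges (Corollary 7).
- No smaller exponent is valid in (3), for any $r$, $d$ and $n$ (Theorem 9).

For example, with $d=2$ the classical bound $o(\epsilon^{-2})$ on the number of iterations is optimal in its exponent for $C^2$ functions. It improves to $o(\epsilon^{-3/2})$ for $C^3$ functions and to $o(\epsilon^{-4/3})$ for $C^4$ functions. The method needs no knowledge of $r$ or $d$ and evaluates no higher derivative.

Section 2 discusses earlier work, and Section 3 collects the properties of one update. Section 4 proves the main theorem. Section 5 derives the rates and their optimality, and Section 6 concludes. The longer proofs are in the appendices.

**Notation:**

- $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear form. $B(x,\rho)$ is an open ball and $\bar B(x,\rho)$ is its closure.
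- $g_k=\nabla f(x^k)$ and $\cos\theta_k=-p_k^\top g_k/\|g_k\|$, with $\cos\theta_k=1$ if $g_k=0$.
- The *nullity* at $x$ is $\dim\ker\nabla^2f(x)$.
- $r\ge2$ and $1\le d\le n$ are integers, and $q$ is given by (3).

## 2 Related works

The convergence of gradient-related methods under the Armijo and minimization rules is classical [3]. For the DPPM, Hwang and Yueh [2] treat convex, possibly non-smooth functions with $\liminf t_k>0$. For non-convex functions, the standard quantitative statement is due to Zoutendijk.

**Proposition 1** ([4, Theorem 3.2]). *Let $f$ be bounded below with a Lipschitz gradient. A line search method with descent directions and Wolfe step-sizes satisfies $\sum_k\cos^2\theta_k\|g_k\|^2<\infty$.*

Under an angle condition, this gives $\|g_k\|\le\epsilon$ within $O(\epsilon^{-2})$ iterations, and in fact within $o(\epsilon^{-2})$ [5]. Cartis, Gould and Toint [6] showed that the exponent is sharp for steepest descent, by an example whose iterates go to infinity. Carmon, Duchi, Hinder and Sidford [7] showed that deterministic first-order methods need at least order $\epsilon^{-8/5}$ iterations even on arbitrarily smooth functions, in a dimension that grows with $1/\epsilon$. Neither example concerns a fixed function with a bounded level set. In fixed dimension, the oracle complexity for Lipschitz gradients has been studied using algorithms that search grids [8, 9].

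Exponent $1$ is available under the Kurdyka–Łojasiewicz (KL) inequality, which holds for analytic and definable functions [10, 11]. Josz [12] gives the resulting $o(1/k)$ rate for the gradient method. The KL inequality can fail for smooth functions, even convex ones [13]. To our knowledge, no exponent below $2$ was known for descent methods on the basis of smoothness alone.

Our starting point is Yomdin's quantitative Sard theorem [14, 15]. For a $C^r$ function on a ball in $\mathbb R^n$, it covers the values taken where $\|\nabla f\|\le\epsilon$ by $O(\epsilon^{-n/(r-1)})$ intervals of length $\epsilon^{r/(r-1)}$. Combined with the counting argument of Lemma 5, it would give (3) for exponents strictly above $q(r,n)$. To reach $q$ itself, we prove a version that is summable over all scales, using stopping cubes in the manner of Fefferman and Phong [16]. Bates and Norton [17] obtained a related summability property for exact critical values in one variable.

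The passage from $n$ to $d$ is a Lyapunov–Schmidt reduction. Our lower bound adapts the self-similar idea of Whitney's function that is non-constant on a connected set of critical points [18]. The additional difficulty is to make a discrete steepest-descent run visit every cell of the construction.

## 3 Characterizing DPP-updates

Let $p$ be a unit vector with $p^\top\nabla f(x)\le0$, let $t>0$, and put $\psi(s)=f(x+sp)+s^2/(2t)$. We call $w\ge0$ *admissible* if
$$\psi'(w)=0\qquad\text{and}\qquad\psi(w)=\min_{0\le s\le w}\psi(s).$$
A *DPPM sequence* is any sequence (1) with such directions and admissible step-sizes.

For $f\in\Gamma$, the function $\psi$ is coercive. Every solution of (2) is admissible, and so is the first non-negative zero of $\psi'$. The step of [1] is a zero of $\psi'$ in an interval $[0,v]$ on which $\psi$ is convex, so it is admissible too.

**Lemma 2.** *Let $w$ be admissible and $u=x+wp$.*

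*(i) $f(u)\le f(x)-w^2/(2t)$, and $f(u)\le f(x+sp)$ for $0\le s\le w$.*

*(ii) If $\nabla f$ is $L$-Lipschitz on the segment $[x,u]$, then*
$$f(x)-f(u)\ge\frac{\min\{t,1\}}{2(L+1)}\,\big(p^\top\nabla f(x)\big)^2.$$

*(iii) If $f$ is $C^2$ and $\nabla^2f\succeq-I/(2t)$ everywhere, there is exactly one admissible step-size. It is the unique solution of $w=-t\,p^\top\nabla f(x+wp)$.*

*Proof.* Part (i) follows from $\psi(w)\le\psi(s)$ and $s\le w$.

For (ii), put $a=-p^\top\nabla f(x)$. On $[0,w]$ we have $\psi'(s)\le-a+(L+1/t)s$. Since $\psi'(w)=0$, it follows that $w\ge s_0:=a/(L+1/t)$. Hence
$$f(u)\le\psi(w)\le\psi(s_0)\le f(x)-\frac{a^2}{2(L+1/t)}.$$

In (iii), $\psi$ is strongly convex and $\psi'(0)\le0$. ∎

## 4 Convergence analysis

### 4.1 Convergence to critical points

A step in a good direction from a point with gradient norm about $\epsilon$ lowers $f$ by at least a multiple of $\epsilon^2$. The classical argument charges this decrease to the whole range of $f$. We charge it only to the values that $f$ takes where its gradient is small.

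For a bounded set $U$, let $N(f,U,\epsilon)$ be the least number of closed intervals of length $\epsilon^2$ that cover
$$\{f(x):x\in U,\ \|\nabla f(x)\|\le\epsilon\}.$$
Put
$$S_q(f,U)=\sum_{j\ge0}2^{-jq}N(f,U,2^{-j}).$$

**Lemma 3.** *Let $d<r$, and let $F$ be $C^r$ near a closed cube $K\subset\mathbb R^d$. Then $S_q(F,K)$ is finite. It is bounded in terms of $d$, $r$, the side of $K$, and $\max_{1\le j\le r}\sup_K\|D^jF\|$.*

*Proof.* See Appendix A. ∎

Only the degenerate directions of the Hessian count toward the dimension.

**Lemma 4.** *Let $d<r$, let $f$ be $C^r$, and let $x^*$ be a critical point of nullity at most $d$. Then $S_q(f,U)<\infty$ for some open ball $U$ centered at $x^*$.*

*Proof.* If $d=n$, apply Lemma 3. Otherwise, choose orthonormal coordinates $x=(y,z)\in\mathbb R^d\times\mathbb R^{n-d}$ in which $\nabla^2_{zz}f(x^*)$ is invertible. The map $(y,z)\mapsto(y,\nabla_zf(y,z))$ is a $C^{r-1}$ diffeomorphism near $x^*$. Hence there is a $C^{r-1}$ map $Z$ such that, near $x^*$,
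$$\nabla_zf(y,Z(y))=0,\qquad\|z-Z(y)\|\le C\|\nabla_zf(y,z)\|.$$

Put $F(y)=f(y,Z(y))$. Its gradient $\nabla F(y)=\nabla_yf(y,Z(y))$ is $C^{r-1}$, so $F$ is $C^r$ near a small closed cube $K$ centered at $y^*$. By Taylor's formula in $z$, there are a ball $U$ around $x^*$ and a power of two $b\ge1$ such that every $x=(y,z)\in U$ satisfies $y\in K$ and
$$\|\nabla F(y)\|\le b\|\nabla f(x)\|,\qquad|f(x)-F(y)|\le b\|\nabla f(x)\|^2.$$
Therefore $N(f,U,\epsilon)\le(b^2+2b)\,N(F,K,b\epsilon)$, and Lemma 3 applies. ∎

The next lemma uses only sufficient decrease.

**Lemma 5.** *Let $f$ be $C^r$, and let $\{x^k\}$ be a bounded sequence with*
$$f(x^k)-f(x^{k+1})\ge c\,\omega_k\|g_k\|^2\tag{4}$$
*for some $c>0$ and $\omega_k\in[0,1]$. For every bounded set $U$,*
$$\sum_{k:\ x^k\in U,\ \|g_k\|\le1}\omega_k\|g_k\|^q\le\Big(1+\frac4c\Big)S_q(f,U).\tag{5}$$
*If every critical limit point has nullity at most $d$, then $\sum_k\omega_k\|g_k\|^q<\infty$.*

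*Proof.* Fix $\epsilon=2^{-j}$ and an interval $I$ of length $\epsilon^2$. Let $k_1<\dots<k_m$ be indices with $\epsilon/2<\|g_k\|\le\epsilon$ and $f(x^k)\in I$. Since $f(x^k)$ is non-increasing, (4) gives
$$\frac{c\epsilon^2}{4}\sum_{l<m}\omega_{k_l}\le f(x^{k_1})-f(x^{k_m})\le\epsilon^2.$$
The weights of all such indices therefore sum to at most $1+4/c$. Summing over the $N(f,U,\epsilon)$ intervals of a cover, and then over $j$, proves (5).

Summing (4) gives $\sum_k\omega_k\|g_k\|^2<\infty$, which settles the case $d\ge r$. Let $d<r$. The critical limit points form a compact set, which we cover by finitely many balls from Lemma 4. By (5), the iterates in these balls with $\|g_k\|\le1$ contribute a finite amount.

The remaining iterates have no critical limit point. All but finitely many of them therefore satisfy $\|g_k\|\ge\delta$ for some $\delta>0$, and for these $\|g_k\|^q\le\delta^{q-2}\|g_k\|^2$. ∎

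**Theorem 6.** *Let $f\in\Gamma$ and let $\{x^k\}$ be a DPPM sequence.*

*(i) The sequence $f(x^k)$ is non-increasing and has a finite limit.*

*(ii) Suppose that the directions are gradient-related. Then either every limit point is critical, or $x^k$ converges to a non-critical point and both $\sum_kw_k$ and $\sum_kt_k$ are finite. In particular, every limit point is critical if $\sum_kt_k=\infty$.*

*(iii) Suppose that $f$ is $C^r$ and that every critical limit point has nullity at most $d$. Then, with no further condition on the directions or parameters,*
$$\sum_k\min\{t_k,1\}\cos^2\theta_k\,\|g_k\|^{q(r,d)}<\infty.$$
*For $d=n$, the sum is bounded in terms of $n$, $r$, the side of a closed cube $K\supset\Omega_0$, and $\max_{1\le j\le r}\sup_K\|D^jf\|$.*

*(iv) If $f$ is $C^\infty$, the series in (iii) converges with any exponent greater than $1$ in place of $q$.*

*Proof.* By Lemma 2(i), the values do not increase and the iterates stay in the compact set $\Omega_0$. This proves (i). Part (ii) is proved in Appendix B.

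For (iii), let $L$ be a Lipschitz constant of $\nabla f$ on a closed cube $K\supset\Omega_0$. Lemma 2(ii) gives (4) with $\omega_k=\min\{t_k,1\}\cos^2\theta_k$ and $c=1/(2L+2)$, so Lemma 5 applies.

For the uniform bound, the sum with exponent $2$ is at most $(\max_Kf-\min_Kf)/c$. This handles the case $n\ge r$, and also the terms with $\|g_k\|>1$ when $n<r$. The other terms are bounded by (5) with $U=K$ and Lemma 3.

For (iv), take $d=n$ and $r$ large, and use the boundedness of $\{g_k\}$. ∎

Appendix B also shows that the hypotheses of [1, Theorem 10] exclude the second alternative in (ii), so that theorem is a special case. The condition $\sum_kt_k=\infty$ cannot be weakened. For $f=\|x\|^2/2$ and steepest-descent directions, $x^{k+1}=x^k/(1+t_k)$. The limit is non-critical whenever $x^0\ne0$ and $\sum_kt_k<\infty$.

Wolfe line searches satisfy (4) with $\omega_k=\cos^2\theta_k$; see the proof of [4, Theorem 3.2]. For bounded iterates, Lemma 5 therefore improves Proposition 1 in the same way.

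### 4.2 Convergence to a single critical point

When $d=1$ the exponent is $1$, and the series controls the length of the path. This gives an analogue, for freely chosen directions, of the theorem of Hale and Raugel [19] on gradient-like systems. Unlike [1, Corollary 11], it assumes no convexity.

**Corollary 7.** *Let $f\in\Gamma$ be $C^2$, and let $\{x^k\}$ be a DPPM sequence with $0<\underline t\le t_k\le\bar t$ and $\cos\theta_k\ge\sigma>0$. If some limit point $x^*$ has nullity at most one, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k$ converges to the critical point $x^*$.*

*Proof.* The point $x^*$ is critical by Theorem 6(ii). Apply Lemma 4 and (5) with $(r,d)=(2,1)$. They give a small ball $U=B(x^*,2\rho)$ with $\sum_{x^k\in U}\|g_k\|<\infty$. By (1), $w_k\le\bar t\|g_{k+1}\|$, so the steps that end in $U$ have finite total length.

Each passage from outside $U$ into $B(x^*,\rho)$ uses such steps of total length at least $\rho$, so there are finitely many passages. Since $B(x^*,\rho)$ is visited infinitely often, the sequence eventually stays in $U$ and has finite length. ∎

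The KL inequality need not hold here. For example, the non-zero critical values of $x^6\sin(1/x)$ accumulate at $0$.

## 5 Rate of convergence

### 5.1 Upper bounds

The next result bounds the total number of iterates with a large gradient, and hence also the first time the gradient is small. Case (b) includes cyclic coordinate directions and the cyclic conjugate directions of [1].

**Corollary 8.** *In the setting of Theorem 6(iii), suppose that $t_k\ge\underline t>0$ and that one of the following holds for some $\sigma>0$:*

*(a) $\cos\theta_k\ge\sigma$ for all $k$.*

*(b) $t_k\le\bar t$, and there is an $m$ with $\max_{k\le j<k+m}|p_j^\top v|\ge\sigma\|v\|$ for all $k$ and $v$.*

*Then $\sum_k\|g_k\|^q<\infty$, and*
$$\#\{k:\|g_k\|\ge\epsilon\}=o(\epsilon^{-q}),\qquad\min_{j\le k}\|g_j\|=o(k^{-1/q}).$$
*If $f$ is $C^\infty$, these statements hold with any exponent greater than $1$.*

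*Proof.* In case (a), summability is Theorem 6(iii). In case (b), let $L$ be as in the proof of that theorem. For $k\le j<k+m$, equation (1) gives
$$|p_j^\top g_k|\le|p_j^\top g_{j+1}|+\|g_{j+1}-g_k\|\le(1/\underline t+L)\sum_{i=k}^{k+m-1}w_i.$$
By the Cauchy–Schwarz inequality and Lemma 2(i), $f(x^k)-f(x^{k+m})\ge c\|g_k\|^2$ for some $c>0$. Apply Lemma 5, with weights $1$, to each of the $m$ subsequences $\{x^{i+lm}\}_l$.

For the rates, dominated convergence gives
$$\epsilon^q\,\#\{k:\|g_k\|\ge\epsilon\}\le\sum_k\min\{\epsilon,\|g_k\|\}^q\to0\quad\text{as }\epsilon\to0.$$
Also, $\frac k2\min_{j\le k}\|g_j\|^q\le\sum_{j\ge k/2}\|g_j\|^q\to0$. For $f\in C^\infty$, take $d=n$ and $r$ large. ∎

### 5.2 Optimality of the exponent

A *steepest-descent run with parameter $t$* is a DPPM sequence with $p_k=-g_k/\|g_k\|$ and $t_k=t$.

**Theorem 9.** *Let $r\ge2$, $1\le d\le n$ and $t>0$. There are a coercive function $f\in C^r(\mathbb R^n)$ and a point $x^0$ with the following properties.*

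*(i) The steepest-descent run with parameter $t$ is unique and converges to a critical point of nullity $d$.*

*(ii) For every $0<q'<q(r,d)$,*
$$\limsup_{k\to\infty}\ k\min_{j\le k}\|g_j\|^{q'}=\infty,\qquad\text{and hence}\qquad\sum_k\|g_k\|^{q'}=\infty.$$

*If $d\ge2$, there is also a coercive $f\in C^\infty(\mathbb R^n)$ satisfying (i) with $\sum_k\|g_k\|=\infty$.*

*Proof.* See Appendix C. ∎

Thus the exponents in Theorem 6(iii), Theorem 6(iv) and Corollary 8(a) cannot be improved. In particular, smoothness lowers the classical exponent $2$ exactly when $r>d$.

## 6 Conclusions

With gradient-related directions and $\sum_kt_k=\infty$, every limit point of the DPPM is critical, without directional convexity. For $C^r$ objectives, the best summability exponent of the gradients is $\min\{2,1+(d-1)/(r-1)\}$, where $d$ bounds the nullity at the critical limit points. This formula connects Zoutendijk's exponent $2$ with the exponent $1$ known for analytic functions. The constants depend on the dimension and on higher derivatives of $f$, which is consistent with the dimension-free lower bounds of [7]. We have not tried to optimize them.

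## Appendix A: Lemma 3

We use three known results.

- **Yomdin's polynomial lemma** [14; 15, Chapter 1]. Let $P$ be a polynomial of degree at most $m$ on $\mathbb R^d$. Its values at the points of a ball of radius $R$ where $\|\nabla P\|\le\gamma$ can be covered by $C(d,m)$ intervals of length $\gamma R$.
- **The sublevel estimate** [20]. Let $u$ be $C^m$ on an interval, with $m\ge1$ and $|u^{(m)}|\ge b>0$. Then $\{|u|\le a\}$ has measure at most $C(m)(a/b)^{1/m}$.
- **The Morse–Sard theorem.** The critical values of a real $C^d$ function on an open subset of $\mathbb R^d$ form a null set.

Below, $C$ denotes constants that depend only on $d$ and $r$.

**Normalization.** Write $K=x_0+[0,R]^d$ and put $\tilde F(x)=F(x_0+Rx)/b$, with $b\ge R$ a large integer. Then $N(F,K,\epsilon)\le bN(\tilde F,[0,1]^d,\epsilon)$. We may therefore assume that $K=[0,1]^d$ and that $\|D^jF\|\le1$ on $K$ for $1\le j\le r$.

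Write $N(\epsilon)=N(F,K,\epsilon)$. For $\epsilon\le\epsilon'$ we have $N(\epsilon)\le\lceil(\epsilon'/\epsilon)^2\rceil N(\epsilon')$. It is thus enough to bound the sum of $\epsilon^qN(\epsilon)$ over
$$\epsilon=h^{r-1},\qquad h=1,\tfrac12,\tfrac14,\dots$$
For these values,
$$\epsilon^q=h^{r+d-2}\le h^d,\qquad\epsilon^{q-2}=h^{d-r},\qquad\epsilon^2\le h^r.\tag{6}$$

**Stopping cubes.** Let $A=2\sqrt d$. Call a closed dyadic cube $Q\subset K$ of side $h_Q$ *flat* if
$$\|D^jF\|\le(Ah_Q)^{r-j}\quad\text{on }Q,\qquad1\le j\le r.$$
The cube $K$ is flat. Let $\mathcal S$ be the family of maximal dyadic cubes that are not flat. Their interiors are disjoint, so
$$\sum_{Q\in\mathcal S}h_Q^d\le1.\tag{7}$$
Each $Q\in\mathcal S$ has a flat parent, so
$$\|D^jF\|\le Ch_Q^{r-j}\quad\text{on }Q,\qquad1\le j\le r.\tag{8}$$

For $Q\in\mathcal S$, let $j\le r-1$ be the largest index at which flatness fails. The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal. Hence there is a unit vector $v$ with $|\partial_v^jF|>(Ah_Q)^{r-j}$ at some point of $Q$. By the choice of $j$, the function $\partial_v^jF$ varies on $Q$ by at most $\sqrt d\,h_Q(Ah_Q)^{r-j-1}=\frac12(Ah_Q)^{r-j}$. Therefore
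$$|\partial_v^jF|\ge h_Q^{r-j}\quad\text{throughout }Q.\tag{9}$$

Fix $h$, and call the dyadic cubes of side $h$ *cells*. Let $E$ be the union of the cells that lie in no member of $\mathcal S$. Then $K$ is the union of $E$ and the cubes $Q\in\mathcal S$ with $h_Q\ge h$. We treat these two parts separately.

**Cubes with $h_Q\ge h$.** Call a cell in $Q$ *marked* if it contains a point with $\|\nabla F\|\le\epsilon$. By (8), on a marked cell we have
$$|\partial_vF|\le h^{r-1}+Chh_Q^{r-2}\le Chh_Q^{r-2}.$$
If $j=1$ in (9), marked cells can exist only when $h_Q\le Ch$. If $j\ge2$, apply the sublevel estimate to $\partial_vF$ on the lines parallel to $v$. Each line meets the marked cells in measure at most $Ch_Q(h/h_Q)^{1/(j-1)}$. By Fubini's theorem, in either case the marked cells have total volume at most $Ch_Q^d(h/h_Q)^{1/r}$.

On a marked cell, let $P$ be the Taylor polynomial of $F$ of degree $r-1$ at the center. Then $|F-P|\le Ch^r$ and $\|\nabla F-\nabla P\|\le Ch^{r-1}$ on the cell. By Yomdin's lemma, the values of $F$ at the points of the cell where $\|\nabla F\|\le\epsilon$ are covered by $C$ intervals of length $h^r$. They are therefore covered by $Ch^r/\epsilon^2$ intervals of length $\epsilon^2$.

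By (6), each marked cell contributes at most $Ch^d$ to $\epsilon^qN(\epsilon)$. Hence $Q$ contributes at most
$$Ch_Q^d(h/h_Q)^{1/r}.\tag{10}$$

**The set $E$.** A point of $E$ lies either in some $Q\in\mathcal S$ with $h_Q<h$, or in flat cubes of arbitrarily small side. In the second case it is critical. By (8) and the Morse–Sard theorem, $F(E)$ has measure at most $C\sum_{h_Q<h}h_Q^r$.

Suppose that $E\ne K$. Since $K$ is connected, each component of $E$ contains a cell that touches, from outside, some $Q\in\mathcal S$ with $h_Q\ge h$. At most $C(h_Q/h)^{d-1}$ cells touch a given $Q$ in this way. Thus, whether or not $E=K$, the set $F(E)$ is a union of at most $1+C\sum_{h_Q\ge h}(h_Q/h)^{d-1}$ compact intervals.

A union of $\nu$ compact intervals that has measure $\mu$ can be covered by at most $\nu+\mu/\epsilon^2$ intervals of length $\epsilon^2$. By (6), the contribution of $E$ to $\epsilon^qN(\epsilon)$ is at most
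$$h^d+C\sum_{h_Q\ge h}h_Q^d\,\frac h{h_Q}+C\sum_{h_Q<h}h_Q^d\Big(\frac{h_Q}h\Big)^{r-d}.\tag{11}$$

**Summation.** Since $r-d\ge1$, estimates (10) and (11) give
$$\epsilon^qN(\epsilon)\le h^d+C\sum_{Q\in\mathcal S}h_Q^d\,\min\Big\{\frac h{h_Q},\frac{h_Q}h\Big\}^{1/r}.$$
For each $Q$, the sum of the last factor over dyadic $h$ is at most $C$. The lemma follows from (7). ∎

## Appendix B: Theorem 6(ii)

We use a capture argument of the standard kind. Let $\bar x$ be a non-critical limit point. There are $c,\rho>0$ and $k_0$ such that $p_k^\top g_k\le-2c$ whenever $k\ge k_0$ and $x^k\in B(\bar x,\rho)$. Otherwise some subsequence converging to $\bar x$ would violate gradient-relatedness.

Shrink $\rho$ so that $\nabla f$ varies by at most $c$ on $B(\bar x,2\rho)$. For these $k$,
$$p_k^\top\nabla f(x^k+sp_k)\le-c,\qquad0\le s\le\rho.\tag{12}$$
Lemma 2(i) with $s=\min\{w_k,\rho\}$ then gives
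$$f(x^k)-f(x^{k+1})\ge c\min\{w_k,\rho\}.\tag{13}$$

Choose $k_1\ge k_0$ with $\|x^{k_1}-\bar x\|<\rho/2$ and $f(x^{k_1})-\lim_kf(x^k)<c\rho/2$. If $x^{k_1},\dots,x^k$ lie in $B(\bar x,\rho)$, then (13) gives $\sum_{j=k_1}^k\min\{w_j,\rho\}<\rho/2$. Hence $\sum_{j=k_1}^kw_j<\rho/2$ and $x^{k+1}\in B(\bar x,\rho)$.

By induction, $\sum_kw_k<\infty$, and so $x^k\to\bar x$. By (1) and (12), $w_k\ge ct_k$ for $k\ge k_1$. Thus $\sum_kt_k<\infty$. ∎

*Recovering [1, Theorem 10].* Its hypotheses provide $c_1\in[0,1)$, $\eta>0$ and, for large $k$, numbers $0<\alpha_k\le w_k/\eta$ with
$$f(x^k+\alpha_kp_k)=f(x^k)+c_1\alpha_k\,p_k^\top g_k.$$
In the second alternative of (ii), $\alpha_k\to0$. The mean value theorem then gives $(1-c_1)p_k^\top g_k\to0$, which contradicts (12).

## Appendix C: Theorem 9

All functions below satisfy the hypothesis of Lemma 2(iii). A steepest-descent step can therefore be verified from the gradients at its two endpoints.

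We also use the following scaling rule, which is immediate from (1). Suppose that $F(x)=\text{const}+\rho a\,\Phi(\pm(x-c)/\rho)$ on a closed ball, with $\rho,a>0$. Within that ball, runs for $F$ with parameter $\tau$ correspond to runs for $\Phi$ with parameter $\tau a/\rho$, and gradient norms are multiplied by $a$.

The building block is a compactly supported perturbation of $-x_1$ that delays the run and then returns it to the first coordinate axis.

**Lemma 10.** *Let $r\ge d\ge2$ and $1<q'<q(r,d)$. There are $\eta,\tau_0\in(0,1)$, $C_0>0$ and $\Lambda\ge\eta^{-q'}$ with the following property. For each integer $J\ge0$ and each $\tau\in(0,\tau_0]$, there is a function $\phi_{J,\tau}\in C^\infty(\mathbb R^d)$, supported in $\bar B(0,7/8)$, such that:*

*(a) Its derivatives of order at most $r$ are bounded by $C_0$. For fixed $J$, each higher derivative is bounded uniformly in $\tau$.*

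*(b) Every steepest-descent run for $-x_1+\phi_{J,\tau}$ with parameter $\tau$ that starts on the segment $[-2,-1]e_1$ reaches the segment $[1,2]e_1$. It takes at least $\Lambda^J/\tau$ steps to do so. Up to that time it stays in $\bar B(0,2)$, and its gradient norms are at least $\eta^J/2$.*

*Proof.* **Step 1: a curve through many balls.** Let $m$ be odd. Divide the cube centered at $0$ with side $1/(4\sqrt d)$ into $M=m^d$ equal cells with centers $c_i$. The centers lie on $m^{d-1}$ segments that cross the cube parallel to $e_1$. Order these segments so that consecutive ones are neighbors. Traverse them in alternating directions, starting with direction $e_1$, and join them by disjoint smooth U-turns outside the cube. Since $m$ is odd, the last segment also has direction $e_1$. Join the two free ends to the axis.

This gives a smooth embedded unit-speed curve $\gamma:\mathbb R\to\mathbb R^d$ with
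$$\gamma(s)=(s-\tfrac12)e_1\ \ (s\le0),\qquad\gamma(s)=(s-\ell+\tfrac12)e_1\ \ (s\ge\ell),\qquad\gamma([0,\ell])\subset\bar B(0,\tfrac12),$$
where $\ell\le C(d)m^{d-1}$. Put
$$\lambda=\kappa/m,\qquad\eta=\lambda^{r-1},\qquad\Lambda=M\lambda/\eta,$$
with $\kappa>0$ small and depending only on $d$. The balls $B(c_i,4\lambda)$ are then disjoint. Each meets $\gamma$ exactly in a diameter, traversed in a direction $\sigma_ie_1$ with $\sigma_i=\pm1$. Since $r\ge d\ge2$, we also have $\eta\le\lambda$ and, for small $\kappa$, $\eta(\ell+1)\le\frac12$. As $m\to\infty$,
$$\frac{\log\Lambda}{\log(1/\eta)}=1+\frac{\log(\kappa m^{d-1})}{(r-1)\log(m/\kappa)}\to q(r,d).$$
Fix $m$ so that $\Lambda\ge\eta^{-q'}$.

**Step 2: gradients that keep the run on the curve.** For small $\tau\ge0$, put $\delta=\tau\eta$ and
$$v(s)=\int_0^1\gamma'(s+u\delta)\,du,\qquad G_0(s)=\eta\,\frac{\|v(s-\delta)\|^2}{v(s-\delta)^\top v(s)}\,v(s).$$
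These are smooth in $(s,\tau)$. We have $G_0(s)=\eta\gamma'(s)$ if $\tau=0$, or if $\gamma$ is straight on $[s-\delta,s+\delta]$. The vector $G_0(s)$ is a positive multiple of $p=v(s)/\|v(s)\|$, and
$$\gamma(s+\delta)=\gamma(s)+wp,\qquad w=\delta\|v(s)\|=\tau\,p^\top G_0(s+\delta).\tag{14}$$
Thus $\gamma(s)\mapsto\gamma(s+\delta)$ is a steepest-descent step whenever the gradients at these two points are $-G_0(s)$ and $-G_0(s+\delta)$.

We now adjust the slope on the axis, so that the values match $-x_1$ at both ends. Fix a smooth function $b$ with $0\le b\le1-\eta$ that vanishes on $[-\frac1{16},\ell+\frac1{16}]$ and equals $1-\eta$ outside $[-\frac18,\ell+\frac18]$. Fix a smooth $b_1\ge0$ with integral $1$, supported in $(\ell+\frac18,\ell+\frac14)$. Put
$$G=G_0+(b+\beta b_1)e_1,\qquad V(s)=\tfrac34-\int_{-1/4}^sG(u)^\top\gamma'(u)\,du,$$
where $\beta=\beta(\tau)$ is determined by $V(\ell+\frac14)=-\frac34$.

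The function $\beta$ is smooth, and $\beta(0)\ge\frac32-\eta(\ell+\frac12)-\frac12>0$. Choose $\tau_0\le1/32$ so small that, for $\tau\le\tau_0$, the denominator in $G_0$ is positive, $\beta>0$ and $\|G\|\ge\eta/2$. Note that $\delta\le\lambda/32$.

**Step 3: extension from the curve.** Let $s(x)$ be the smooth nearest-point parameter on a tubular neighborhood $T$ of $\gamma$, and let $\gamma(s_i)=c_i$. Put
$$X=\{\|x\|\ge\tfrac78\}\cup\bigcup_i\bar B(c_i,2\lambda).$$
Consider the following functions on an open cover of $\mathbb R^d$:

- $-x_1$ on $\{\|x\|>\frac34\}$;
- $V(s_i)-\eta\sigma_ie_1^\top(x-c_i)$ on $B(c_i,3\lambda)$;
- $V(s(x))-G(s(x))^\top\big(x-\gamma(s(x))\big)$ on $T\setminus X$;
- $0$ on the complement of $X\cup\gamma(\mathbb R)$.

At every point $\gamma(s)$ of its domain, each of these has value $V(s)$ and gradient $-G(s)$. For the third function, this follows from $V'=-G^\top\gamma'$.

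Glue them with a partition of unity that does not depend on $\tau$. The result $F_\tau$ is smooth in $(x,\tau)$ and satisfies $\nabla F_\tau(\gamma(s))=-G(s)$. It equals $-x_1$ for $\|x\|\ge\frac78$, and it equals the stated affine function on each $\bar B(c_i,2\lambda)$.

Let $C_0$ bound $\|D^rF_\tau\|$ for $0\le\tau\le\tau_0$. A function supported in the unit ball whose $r$th derivative is bounded by $C_0$ has all lower derivatives bounded by $C_0$ as well. Decrease $\tau_0$ so that $\tau_0(C_0+1)\le1/32$. For any such function $\phi$, Lemma 2(iii) applies to $-x_1+\phi$, and all steps have length at most $1/32$.

**Step 4: recursion.** Put $\tau'=\tau\eta/\lambda\le\tau$. Define $\phi_{0,\tau}=0$ and
$$\phi_{J+1,\tau}(x)=F_\tau(x)+x_1+\lambda\eta\sum_{i=1}^M\phi_{J,\tau'}\big(\sigma_i(x-c_i)/\lambda\big).$$
The inserted terms have disjoint supports, on which $D^rF_\tau=0$. Their $r$th derivatives carry the factor $\lambda^{1-r}\eta=1$. Hence (a) follows by induction.

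Statement (b) is clear for $J=0$. Assume it for $J$, and follow a run at depth $J+1$. While the run is at $\gamma(s)$ with $s<-\frac1{16}$, it moves along the axis with steps in $[\delta,\frac1{32}]$. It therefore reaches a parameter $s\in[-\frac1{16},0]$. By (14), it then advances along $\gamma$ with parameter increment $\delta$. Since $\delta<\lambda$, it lands on the entry segment $c_i+\sigma_i\lambda[-2,-1]e_1$ of the first ball.

On $\bar B(c_i,2\lambda)$, the scaling rule and the induction hypothesis apply. After at least $\Lambda^J/\tau'$ steps, with gradient norms at least $\eta^{J+1}/2$, the run reaches $c_i+\sigma_i\lambda[1,2]e_1$. This segment lies on $\gamma$, so the advance by $\delta$ resumes. The same happens at all $M$ balls.

Once $s>\ell+\delta$, the run moves along the axis with steps in $[\delta,\frac1{32}]$ and reaches $[1,2]e_1$. Outside the small balls, the gradient norms are at least $\eta/2$. The number of steps is at least $M\Lambda^J/\tau'=\Lambda^{J+1}/\tau$. ∎

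**Proof of Theorem 9.** If $d>r$, replace $r$ by $d$, which leaves $q=2$ unchanged. Suppose first that $r\ge d\ge2$. We place shrinking copies of the building block along the axis.

Choose $1<q_0<q_1<\cdots$ tending to $q$. For $i\ge1$, let $\eta_i,\Lambda_i,\tau_{0,i},C_{0,i}$ be given by Lemma 10 with $q'=q_i$, and put $\rho_i=4^{-i}/8$. Let $\chi$ be smooth and non-increasing, equal to $1$ on $(-\infty,-\frac34]$ and to $0$ on $[-\frac12,\infty)$. For a sequence $1>a_1>a_2>\cdots$ tending to $0$, define $H$ by
$$H(0)=0,\qquad H'(u)=-\sum_{i\ge1}(a_i-a_{i+1})\chi(4^iu).$$
The function $H$ is convex, vanishes on $[0,\infty)$, and has $H'<0$ on $(-\infty,0)$. Moreover, $H'(u)=-a_i$ when $|u+4^{-i}|\le2\rho_i$.

Let $a_i$ decrease so fast that $H$ is $C^\infty$ and
$$H''\le\frac1{16t},\qquad\tau_i:=\frac{ta_i}{\rho_i}\le\tau_{0,i},\qquad C_{0,i}\,a_i\rho_i^{1-r}\le\frac{2^{-i}}{2t}.\tag{15}$$
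Let $\phi_i$ be the $i$th building block with parameter $\tau_i$ and a depth $J_i$ to be chosen. Let $\zeta$ be a smooth convex coercive function on $\mathbb R^d$ that vanishes on the unit ball. For $(y,z)\in\mathbb R^d\times\mathbb R^{n-d}$, put
$$f(y,z)=H(y_1)+\sum_{i\ge1}\rho_ia_i\,\phi_i\Big(\frac{y+4^{-i}e_1}{\rho_i}\Big)+\zeta(y)+\tfrac12\|z\|^2.$$
By (15), for any choice of depths the series converges in $C^r$ and $\nabla^2f\succeq-I/(2t)$. The function $f$ is coercive, and the origin is a critical point of nullity $d$.

Start at $x^0=(-e_1/2,0)$. The $z$-component remains zero. Between the blocks, a step from $ue_1$ to $u^+e_1$ solves $u^+=u-tH'(u^+)$. By (15),
$$\tfrac{16}{17}|u|\le|u^+|<|u|.$$
The entry segment of block $i$ is $\frac98\,4^{-i}\le|u|\le\frac{10}8\,4^{-i}$. Since $\frac9{10}<\frac{16}{17}$, the run cannot jump over it. Since $H'<0$ on $(-\infty,0)$, the run does reach it.

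By Lemma 10 and the scaling rule, the run crosses block $i$ in at least $\Lambda_i^{J_i}/\tau_i$ steps and comes out on the axis. During the crossing its gradient norms are at least
$$\epsilon_i=a_i\eta_i^{J_i}/2.$$
The run thus crosses every block in turn and converges to the origin. This proves (i).

The part of the run before block $i$ depends only on $J_1,\dots,J_{i-1}$. Choose $J_i$ so large that $\epsilon_i$ is below all earlier gradient norms and $\Lambda_i^{J_i}\epsilon_i^{q_{i-1}}\ge i$. This is possible because $\Lambda_i\eta_i^{q_{i-1}}>1$. Let $k_i$ be the index at which the crossing ends. For $q'\le q_{i-1}$,
$$k_i\min_{j\le k_i}\|g_j\|^{q'}\ge\Lambda_i^{J_i}\epsilon_i^{q_{i-1}}\ge i.$$
This proves (ii).

*The case $d=1$.* Here $q=1$. Omit the blocks, and require also that $a_i^{1/i}\le\rho_i/i$. The gradient norms along the run are non-increasing, and at least $2\rho_i/(ta_i)$ steps have gradient norm $a_i$. At the last of these, $k\min_{j\le k}\|g_j\|^{q'}\ge2i/t$ whenever $q'\le1-1/i$.

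*The $C^\infty$ example.* Let $d\ge2$. Use a single family from Lemma 10, with $r=d$ and $q'=3/2$, so that $\Lambda\eta>1$. This time choose the depths first, with $\rho_i(\Lambda\eta)^{J_i}\ge1$. Then choose $a_i$ so small that (15) holds and the $i$th term of the series has $C^i$ norm at most $2^{-i}$, which Lemma 10(a) permits. Now $f$ is $C^\infty$, and (i) holds as before. Block $i$ contributes at least
$$\frac{\Lambda^{J_i}}{\tau_i}\cdot\frac{a_i\eta^{J_i}}2=\frac{\rho_i(\Lambda\eta)^{J_i}}{2t}\ge\frac1{2t}$$
to $\sum_k\|g_k\|$, so this series diverges. ∎
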